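# Perfect State Secrecy over a Finite Horizon from One Encrypted Packet of Logarithmic Length

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how many bits a sensor must encrypt so that a passive eavesdropper learns nothing about any individual state, while the user receives the measurements without delay. The system may be nonlinear, non-Gaussian and non-Markovian. Its law is known, its measurements take finitely many values, and the cipher is ideal. Over a horizon $T$, one encrypted packet of $\lceil\log(Td/\epsilon)\rceil$ bits keeps the conditional expectations of any $d$ prescribed statistics exactly at their prior values, with decoding error probability at most $\epsilon$. A packet of $\log(T^3d)+\log\log(2Td)+O(1)$ bits does so with no decoding error. For a fixed finite state alphabet, fixed $w$ and fixed $0<\epsilon<1$, it follows that $(w+1)\log T+O(1)$ bits make every set of $w$ states independent of the entire transcript. This length is optimal for the worst system, whatever encryption schedule is used. Over an infinite horizon, one finite packet still suffices for a fully observed stationary, irreducible and aperiodic finite Markov chain, with arbitrarily small error probability. Zero error is then possible exactly when the stationary distribution is rational. In contrast, a stable scalar plant with a one-bit sensor can require a positive encryption rate.

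## I. Introduction

Encryption protects remote state estimation without degrading the user's estimate, but it is costly for small sensors. Several works therefore encrypt only part of the data. Shang and Chen [1] encrypt some components of a transformed message. Hu, Chen, Weng, Wang and Yu [2] encrypt only at some moments, and [3] extends this approach to prescribed state directions. The extreme case in [2] is the *single intermittent strategy*, which encrypts one innovation. It can make the eavesdropper's mean squared error (MSE) unbounded for an unstable plant, but has no lasting effect for a stable one. The codes of Tsiamis, Gatsis and Pappas [4] also handle stable modes after one protected packet. These results concern linear Gaussian plants and the MSE of the current state, and the protected packet is a real vector of unlimited precision.

Short digital keys have been studied under other criteria. One key bit can maximize the eavesdropper's average distortion for symmetric sources [5], although disclosure of a few symbols can defeat such schemes [6]. Entropic security [7] gives approximate secrecy for blocks of high min-entropy. Exact independence from the whole record requires a key as long as its entropy [8], and the zero-delay version of that problem is treated in [9].

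Between these criteria lies exact secrecy of each sample, or of each small set of samples [10]. The closest earlier result is due to Rassouli, Rosas and Gündüz [11, Corollary 1.2]. They show that an encoder holding the *whole* record can publish a message independent of every sample, while leaving only logarithmic entropy undisclosed. A sensor cannot wait for the whole record. Each message must deliver the present measurement and also protect states that have not yet occurred.

This paper shows that the single strategy meets this requirement for every system with known law and finite-valued measurements, over any finite horizon. The contributions are as follows.

- One packet of logarithmic length hides any $d$ prescribed statistics exactly, with zero delay (Theorem 1). Decoding errors can be removed completely, with an additive cost of $2\log T+\log\log(2Td)+O(1)$ bits (Theorem 2).
- For fixed state alphabet, $w$ and error probability in $(0,1)$, the worst-case cost of hiding every $w$ states is $(w+1)\log T+O(1)$ bits (Theorem 3 and Corollary 3). One term $\log T$ is the price of zero delay.
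- Over an infinite horizon, a finite packet suffices for stationary, irreducible and aperiodic finite Markov chains, with an arithmetic condition for zero error (Theorem 4). It can fail for a quantized stable linear plant (Theorem 5).

**Notations:** Logarithms are binary, and $z^k=(z_1,\dots,z_k)$. The word $v$ followed by the symbol $a$ is $va$. For a law $Q$ on $\mathcal Z^T$, $Q(v)$ is the probability of the prefix $v$, $Q(\cdot|v)$ is the corresponding conditional law, and $Q[\phi]$ is the mean of $\phi$. Functions on $\mathcal Z^t$ are also regarded as functions on $\mathcal Z^T$. For $h$ on $\mathcal Z^t$, $\|h\|_1=\sum_{v\in\mathcal Z^t}|h(v)|$. A probability mass function is called a pmf, and $0/0=0$. The letters $C,C'$ denote absolute constants.

## II. Preliminary

### A. System Description

A *system* is any random sequence $(x_k,z_k)$, $k=1,\dots,T$, whose law is public. Here $x_k$ is the state, and the measurement $z_k$ lies in a finite set $\mathcal Z$. The law of $z^T$ is denoted by $P$. An example is the plant of [2] with a digital sensor:

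$$x_k=Ax_{k-1}+B\xi_{k-1},\qquad z_k=\mathrm{quant}(C_0x_k+\eta_k).\tag{1}$$

The quantizer may have any finite resolution. The packet lengths in Theorems 1 and 2 do not depend on it.

### B. Encryption Strategies

The sensor has private randomness independent of the system. At moment $k$, it uses this randomness and $z^k$ to form a plaintext message $u_k$ and a possibly empty encrypted packet. The length of the packet is included in $u_k$. As in [2], the cipher is ideal: the eavesdropper observes the plaintext messages and nothing else.

The user outputs $\hat z_k$ as a function of everything received up to moment $k$. The *error probability* is $\Pr(\hat z_k\ne z_k\text{ for some }k)$.

A strategy *uses $b$ bits* if the total encrypted length never exceeds $b$. This covers deterministic, stochastic and data-dependent schedules. Concatenating the packets and padding with zeros gives a string $s\in\{0,1\}^b$, and $\hat z_k$ is a function of $(s,u^k)$.

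In a *single strategy*, the only encrypted packet is sent at $k=1$. It contains a key $\kappa$, independent of the system and uniform on $\{1,\dots,N\}$, where $N\le2^b$.

### C. Secrecy Criteria

A *statistic* is an integrable real function $f$ of $(x^T,z^T)$. A strategy *masks* $f$ if

$$\mathbb E[f\mid u^T]=\mathbb E[f]\quad\text{almost surely}.\tag{2}$$

It is *$w$-perfectly secret* if $(x_k)_{k\in S}$ is independent of $u^T$ for every set $S$ of $w$ moments. When each state takes $q$ values, this amounts to masking $\binom Twq^w$ indicator functions.

Define $g_f(y)=\mathbb E[(f-\mathbb Ef)\mathbf 1\{z^T=y\}]$, so that $\sum_yg_f(y)=0$. For discrete messages, (2) is equivalent to

$$\sum_{y\in\mathcal Z^T}\Pr(u^T\mid z^T=y)\,g_f(y)=0\quad\text{for every }u^T.\tag{3}$$

*Remark 1.* These criteria hold for every possible transcript, and they cover smoothing as well as filtering. Under $w$-perfect secrecy, the eavesdropper may even be told $w-1$ states at moments of its choice. The transcript still adds no information about any other single state.

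## III. Main Results

The constructions maintain one candidate measurement stream for each key. The true key selects the real stream, and the candidates are coupled so that their biases cancel exactly. Four lemmas are needed.

**Lemma 1.** Let $Q$ be a law on $\mathcal Z^T$ whose support contains that of $P$. Let $\alpha(u_k|u^{k-1})$ be finitely supported pmfs, with product $\alpha(u^k)$. For $i\le N$, let $\mu_{i,k}:\mathcal Z^k\to[0,\infty)$ be determined by $u^k$, with $\mu_{i,0}=1$ and

$$\sum_{u_k}\alpha(u_k|u^{k-1})\,\mu_{i,k}(va)=\mu_{i,k-1}(v)\,Q(a|v).\tag{4}$$

Then there is a single strategy such that, whenever $Q(v)>0$,

$$\Pr(u^k\mid\kappa=i,z^k=v)=\alpha(u^k)\mu_{i,k}(v)/Q(v).\tag{5}$$

It has the following properties.

1. It masks $f$ if $\sum_i\sum_y\mu_{i,T}(y)g_f(y)/Q(y)=0$ for every $u^T$.
2. If $\mu_{\kappa,k}$ is supported on one word, that word is $z^k$ almost surely.
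3. If $Q=P$ and all $\mu_{i,k}$ are pmfs, then $\kappa$ is independent of $u^k$, and $\mu_{i,k}$ is the law of $z^k$ given $\kappa=i$ and $u^k$.

**Proof:** See Appendix A. □

**Lemma 2.** Let $p_1,\dots,p_n$ be pmfs on $\mathcal Z$, and let $\phi_i:\mathcal Z\to\mathbb R^d$. Then $(p_i)_i$ is a finite convex combination of tuples of pmfs $(\tilde p_i)_i$ with three properties: $\tilde p_i$ vanishes wherever $p_i$ does, $\sum_i\tilde p_i[\phi_i]=\sum_ip_i[\phi_i]$, and all but at most $d$ of the $\tilde p_i$ are point masses.

**Proof:** See Appendix B. □

**Lemma 3.** Let $\mathcal G\subset\mathcal Z^n$ have probability greater than $12/13$ under $p_1\times\dots\times p_n$. Then there is a law with marginals $p_1,\dots,p_n$ whose every outcome differs from some point of $\mathcal G$ in at most one coordinate.

**Proof:** See Appendix C. □

**Lemma 4.** Let $V$ be a space of real functions on a finite set, with $\dim V\le d$ and $d\ge1$. There are a pmf $\lambda$ and a set $\Psi\subset V$ of at most $256d^2$ functions such that the convex hull of $\Psi\cup-\Psi$ contains $\{h\in V:\|h\|_1\le1\}$, and

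$$|\psi|\le4d\lambda,\qquad\sum_v\psi(v)^2/\lambda(v)\le16d\qquad(\psi\in\Psi).$$

**Proof:** See Appendix D. □

*Remark 2.* Lemma 2 is the classical vertex rounding of discrepancy theory and balanced sampling [12], [13]. Related extreme-point arguments appear in [11] and, applied step by step, in [14]. Lemma 3 is deduced from Feige's inequality [15]. Lemma 4 uses Lewis's change of density [16], following the approach to subspaces of $L^1$ in [17], [18].

We also use three standard facts [19, Chs. 4 and 6], [20, Ch. 2]. For independent $X_1,\dots,X_n$ and independent fair signs $\sigma_i$, put

$$\mathcal R(\mathcal F)=\mathbb E\sup_{\phi\in\mathcal F}\Big|\frac1n\sum_i\sigma_i\phi(X_i)\Big|.$$

- *Symmetrization:* $\mathbb E\sup_{\phi\in\mathcal F}|n^{-1}\sum_i(\phi(X_i)-\mathbb E\phi(X_i))|\le2\mathcal R(\mathcal F)$, also when fixed weights are inserted on both sides.
- *Contraction:* $\mathcal R$ is unchanged on passing to the convex hull of $\mathcal F\cup-\mathcal F$. It is at most doubled if each $\phi$ is replaced by $|\phi|$, or if the terms are multiplied by fixed weights in $[0,2]$.
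- *Bernstein's maximal inequality:* If $\mathcal F$ is finite, $|\phi|\le\Lambda$ and $n^{-1}\sum_i\mathbb E\phi(X_i)^2\le2\Lambda$ for all $\phi\in\mathcal F$, then $\mathcal R(\mathcal F)\le C(\sqrt{\Lambda L/n}+\Lambda L/n)$, where $L=\log(2|\mathcal F|)$.

### A. Single Strategy with Small Error Probability

**Theorem 1:** For every system with finite horizon $T$, any $d$ statistics and any integer $b\ge0$, there is a single strategy using $b$ bits that masks these statistics and has error probability at most $Td\,2^{-b}$.

**Proof:** Collect the statistics in a vector $f$, and define the martingale $M_k(v)=\mathbb E[f|z^k=v]-\mathbb Ef$. Take $Q=P$ and $N=2^b$. We construct pmfs $\mu_{i,k}$ satisfying (4) and

$$\sum_i\sum_v\mu_{i,k}(v)M_k(v)=0.\tag{6}$$

Initially all keys are *active*, and (6) holds. An active key $i$ has $\mu_{i,k-1}$ concentrated on one word $v_i$.

At moment $k$, apply Lemma 2 to the active keys, with $p_i(a)=P(a|v_i)$ and $\phi_i(a)=M_k(v_ia)$. Let $u_k$ index the resulting tuples, and let $\alpha$ be their coefficients. For an active key, put $\mu_{i,k}(v_ia)=\tilde p_i(a)$. It remains active if $\tilde p_i$ is a point mass. For a key that was already inactive, put $\mu_{i,k}(va)=\mu_{i,k-1}(v)P(a|v)$.

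Condition (4) holds by construction. The total contribution of the previously active keys to (6) is preserved by Lemma 2. That of each inactive key is preserved because $M_k$ is a martingale. Since $M_T=g_f/P$, Lemma 1 shows that $f$ is masked.

At most $d$ keys become inactive at each moment. The user decodes every measurement on time if $\kappa$ is still active at moment $T$. The set of inactive keys is determined by $u^T$, which is independent of $\kappa$. Hence the error probability is at most $Td/N$. □

### B. Error-Free Single Strategy

The preceding construction abandons the keys whose next symbol cannot be rounded. To avoid errors, every key must receive a definite symbol, and the remaining bias must be cancelled by changing the weights of the streams. These weights must stay nonnegative on every transcript, and their changes must respect (4).

**Theorem 2:** There is an absolute constant $C$ with the following property. For every system with finite horizon $T$ and any $d\ge1$ statistics, if the integer $b$ satisfies

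$$2^b\ge C\,T^3d\log(2Td),\tag{7}$$

then there is a single strategy using $b$ bits that masks these statistics and has error probability zero.

More generally, let $V$ be any space of zero-sum functions on $\mathcal Z^T$ with $\dim V\le d$. Under (7), one single strategy decodes every input word correctly and masks, in every system, each $f$ with $g_f\in V$.

**Proof:** It suffices to prove the second statement.

*1) Reference law.* Let $V_t$ be the image of $V$ under summation over the last $T-t$ symbols. Thus $V_T=V$ and $V_0=\{0\}$. For $1\le t\le T$, let $\mathcal B_t$ be the unit ball of $(V_t,\|\cdot\|_1)$, and take $\lambda_t,\Psi_t$ from Lemma 4.

Let $Q$ be the mixture that gives weight $1/2$ to the uniform law on $\mathcal Z^T$, and weight $1/(2T)$ to each $\lambda_t$ continued by uniform symbols. Then $Q$ has full support, and $Q(v)\ge\lambda_t(v)/(2T)$ on $\mathcal Z^t$.

For $h\in V_t$, write $\hat h(v)=h(v)/Q(v)$. With $\Lambda=32Td$, Lemma 4 gives $|\hat\psi|\le\Lambda$ and $Q[\hat\psi^2]\le\Lambda$ for $\psi\in\Psi_t$. Hence $|\hat h|\le\Lambda$ for $h\in\mathcal B_t$. Define

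$$\mathcal F=\bigcup_{t=1}^T\Big(\{|\hat h|:h\in\mathcal B_t\}\cup\{\hat\psi^2/\Lambda:\psi\in\Psi_t\}\Big).$$

Every $\phi\in\mathcal F$ satisfies $0\le\phi\le\Lambda$ and $Q[\phi]\le1$.

*2) Invariants.* Split the $N=2^b$ keys into two groups of size $n=N/2$. The function $\mu_{i,k}$ will have mass $\omega_{i,k}$ at one word $v_{i,k}$ and vanish elsewhere. For a group $G$, define a law on $\mathcal Z^T$ by

$$\nu_k^G=\frac1n\sum_{i\in G}Q(\cdot|v_{i,k}).$$

We maintain the following conditions on every transcript:

$$\sum_{i=1}^N\omega_{i,k}\hat h(v_{i,k})=0\quad(h\in V_k),\tag{8}$$

$$|\nu_k^G[\phi]-Q[\phi]|\le\frac k{2T}\quad(\phi\in\mathcal F),\tag{9}$$

$$|\omega_{i,k}-1|\le k/T.\tag{10}$$

They hold at $k=0$ with empty words and unit weights. Suppose they hold at $k-1$. We choose symbols $a_i$ with marginals $p_i(a)=Q(a|v_{i,k-1})$ and set $v_{i,k}=v_{i,k-1}a_i$.

*3) Rounding within a group.* Define

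$$r^G(h)=\frac1n\sum_{i\in G}\omega_{i,k-1}\Big(\hat h(v_{i,k})-\sum_ap_i(a)\hat h(v_{i,k-1}a)\Big),\quad h\in V_k,$$

$$\Delta^G=\sup_{\phi\in\mathcal F}|\nu_k^G[\phi]-\nu_{k-1}^G[\phi]|+\sup_{h\in\mathcal B_k}|r^G(h)|.$$

First let $a_i$ be the $k$th symbol of $X_i$, where the complete words $X_i\sim Q(\cdot|v_{i,k-1})$ are independent.

Let $\mathcal K$ consist of all $\hat\psi$ and $\hat\psi^2/\Lambda$ with $\psi\in\bigcup_t\Psi_t$. It has at most $512Td^2$ members, each bounded by $\Lambda$. By (9), $\nu_{k-1}^G[\hat\psi^2/\Lambda]\le3/2$. Thus each member has second moment at most $2\Lambda$ under $\nu_{k-1}^G$, and

$$\mathcal R(\mathcal K)\le C'\Big(\sqrt{\Lambda\log(2Td)/n}+\Lambda\log(2Td)/n\Big).$$

Since $\nu_k^G[\phi]=n^{-1}\sum_{i\in G}\mathbb E[\phi(X_i)|a_i]$, Jensen's inequality, symmetrization and contraction bound the mean of the first supremum by $6\mathcal R(\mathcal K)$. The weights lie in $[0,2]$, so the mean of the second is at most $4\mathcal R(\mathcal K)$. By Markov's inequality, $\Delta^G\le140\mathcal R(\mathcal K)$ with probability at least $13/14$.

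Changing one symbol changes $\Delta^G$ by at most $5\Lambda/n$. Lemma 3 therefore provides a joint law for $a_G=(a_i)_{i\in G}$, with the same marginals, under which every outcome satisfies

$$\Delta^G\le140\mathcal R(\mathcal K)+5\Lambda/n\le\frac1{4T}.\tag{11}$$

The last inequality follows from (7) when $C$ is large enough.

Let $u_k=(a_1,\dots,a_N)$, and let $\alpha(\cdot|u^{k-1})$ be the product of the two groups' laws. Then (9) holds at $k$. Also, each $r^G(h)$ has mean zero under $\alpha$.

*4) Each group cancels the other's bias.* Let $G'$ be the other group. For $h\in V_k$, (9) gives $n^{-1}\sum_{i\in G}|\hat h(v_{i,k})|\ge\|h\|_1/2$. Together with (11), this yields

$$|r^{G'}(h)|\le\frac1{2T}\cdot\frac1n\sum_{i\in G}|\hat h(v_{i,k})|.$$

By the Hahn–Banach theorem, for each outcome $u_k$ there are numbers $|c_i|\le1/(2T)$, $i\in G$, such that

$$r^{G'}(h)=\frac1n\sum_{i\in G}c_i\hat h(v_{i,k})\quad(h\in V_k).\tag{12}$$

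The groups are independent under $\alpha$, so $\mathbb E_\alpha[r^{G'}(h)|a_G]=0$. Hence (12) remains true with $c_i$ replaced by $\tilde c_i=c_i-\mathbb E_\alpha[c_i|a_G]$. For both groups, set

$$\omega_{i,k}=\omega_{i,k-1}-\tilde c_i.$$

Since $|\tilde c_i|\le1/T$, (10) holds and the weights are nonnegative. Since $\mathbb E_\alpha[\tilde c_i|a_G]=0$,

$$\mathbb E_\alpha[\omega_{i,k}\mathbf 1\{a_i=a\}]=\omega_{i,k-1}p_i(a),$$

which is (4).

For $h\in V_k$, the function $h'(v)=\sum_ah(va)$ belongs to $V_{k-1}$. The corrections remove both rounding errors by (12), so

$$\sum_i\omega_{i,k}\hat h(v_{i,k})=\sum_i\omega_{i,k-1}\sum_ap_i(a)\hat h(v_{i,k-1}a)=\sum_i\omega_{i,k-1}\widehat{h'}(v_{i,k-1})=0.$$

This proves (8) and completes the induction.

By Lemma 1, condition (8) at $k=T$ masks every $f$ with $g_f\in V$. The user outputs the $\kappa$th entry of $u_k$. This is correct for every input word, because $Q$ has full support. □

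**Corollary 1:** Let $x_k\in\mathbb R^{n_x}$ have finite second moments. One packet of $4\log T+2\log n_x+\log\log(2Tn_x)+O(1)$ bits gives error-free decoding together with

$$\mathbb E[x_k|u^T]=\mathbb E[x_k],\qquad\mathrm{Cov}(x_k|u^T)=\mathrm{Cov}(x_k)\qquad(k\le T).$$

In particular, this holds for (1) with Gaussian noises and initial state, whatever the spectral radius of $A$.

**Proof:** Apply Theorem 2 to the $Tn_x(n_x+3)/2$ distinct entries of the $x_k$ and $x_kx_k^\top$. □

Theorem 2 also tolerates some uncertainty about the model.

**Corollary 2:** For given $T$, $q\ge2$ and $w\le T$, one error-free single strategy using $O((q^2+w)\log(qT))$ bits is $w$-perfectly secret for all time-homogeneous $q$-state Markov chains with $z_k=x_k$.

**Proof:** The probability of a word depends only on its first symbol and its transition counts. These define at most $qT^{q^2}$ types. For every chain and every indicator $f$ of the values of $w$ states, $g_f$ is a linear combination of products of a type indicator and such an indicator. All these $g_f$ therefore span a space of dimension at most $qT^{q^2}\binom Twq^w$. Apply the second statement of Theorem 2. □

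### C. Lower Bound for All Intermittent Strategies

**Theorem 3:** Let $m=\lfloor T/4\rfloor$ and $1\le w\le m$. There is a binary system with $x_k=z_k$ for which every $w$-perfectly secret strategy using $b$ bits, with error probability at most $\epsilon$, satisfies

$$2^b\ge\frac{1-\epsilon}4\,m\binom mw.\tag{13}$$

**Proof:** *1) The system.* Put $\ell=\lfloor\log\binom mw\rfloor\le m$ and $\theta=2^{-\ell}/m^2$. Let $\tau$ be uniform on $\{1,\dots,m\}$, and let $J_1,\dots,J_\ell$ be fair bits, all independent. The first $2m$ symbols are $\tau-1$ zeros, a one, the bits $J_1,\dots,J_\ell$, and then zeros.

Among the next $2m$ moments, choose distinct $w$-element sets $S_t$ for $t\le m$, and $S(v)$ for binary words $v$ of length less than $\ell$. This is possible because $\binom{2m}w\ge m+\binom mw$. For $v$ of length $i-1$, define

$$c_{S_t}=\theta\,\mathbf 1\{\tau=t\},\qquad c_{S(v)}=\theta^{m+1-\tau}\,\mathbf 1\{J^{i-1}=v\}(-1)^{J_i}.$$

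Write $\chi_S=\prod_{k\in S}(-1)^{z_k}$. Given $z^{2m}$, let the next $2m$ symbols have pmf

$$2^{-2m}\Big(1+\sum_Sc_S\chi_S\Big).$$

This is a pmf because $\sum_S|c_S|\le(\ell+1)\theta\le1$. Any remaining symbols are zero. By orthogonality, $\mathbb E[\chi_S|z^{2m}]=c_S$.

*2) Consequences of secrecy.* For $k\le2m$, causality and secrecy give $\mathbb E[c_S|u^k]=\mathbb E[\chi_S|u^k]=\mathbb Ec_S$. Taking $S=S_t$ yields

$$\Pr(\tau=t|u^t)=1/m.\tag{14}$$

Now take $S=S(v)$, with $v$ of length $i-1$, and $k=t+i$. On $\{\tau>t\}$, the bit $J_i$ has not yet appeared, so this event contributes zero to $\mathbb E[c_S|u^k]$. Since $\mathbb Ec_S=0$,

$$\sum_{j\le t}\theta^{t-j}\Big(\Pr(\tau=j,J^i=v0|u^k)-\Pr(\tau=j,J^i=v1|u^k)\Big)=0.$$

The terms with $j<t$ have total absolute value at most $\theta$. Thus, for $a\in\{0,1\}$,

$$\Pr(\tau=t,J^i=va|u^{t+i})\le\tfrac12\Pr(\tau=t,J^{i-1}=v|u^{t+i})+\tfrac\theta2.\tag{15}$$

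*3) Guessing the encrypted string.* Run the user's decoder with a fixed string in place of $s$. Its output $\tilde z_k$ is a function of $u^k$. Let

$$\beta_{t,i}=\Pr(\tau=t,\ \tilde z^{t+i}=z^{t+i}).$$

The events that the first one in $\tilde z$ occurs at $t$ are disjoint, and each is determined by the corresponding $u^t$. Hence (14) gives $\sum_t\beta_{t,0}\le1/m$. Applying (15) to the guessed word and taking expectations gives $\beta_{t,i}\le(\beta_{t,i-1}+\theta)/2$. Therefore

$$\Pr(\tilde z^T=z^T)\le\sum_t\beta_{t,\ell}\le\frac{2^{-\ell}}m+m\theta\le\frac4{m\binom mw}.$$

Whenever the user succeeds, one of these $2^b$ decoders succeeds. The union bound gives (13). □

**Corollary 3:** Fix $q\ge2$ and $w\ge1$. Let $b^*(T,\epsilon)$ be the least number of encrypted bits with which every system having $q$ state values admits $w$-perfect secrecy and error probability at most $\epsilon$. For fixed $0<\epsilon<1$,

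$$b^*(T,\epsilon)=(w+1)\log T+O(1),$$

and single strategies attain this value up to the $O(1)$ term. Moreover,

$$(w+1)\log T-O(1)\le b^*(T,0)\le(w+3)\log T+\log\log T+O(1).$$

The constants depend only on the fixed parameters.

**Proof:** Use $d=\binom Twq^w$ in Theorems 1 and 2, and apply Theorem 3. □

*Remark 3.* If the sensor may wait for the whole record, that record is one symbol. Theorem 1 with horizon one then needs only $w\log T+O(1)$ bits. For secrecy of individual states at a fixed error probability, zero delay therefore doubles the leading term of the worst-case cost.

### D. Infinite Horizon

Now let $T=\infty$, so that $1$-perfect secrecy means that each $x_k$ is independent of $u^\infty$.

**Theorem 4:** Let $z_k=x_k$ be a stationary, irreducible and aperiodic Markov chain on $q$ states, with transition matrix $\Pi$ and stationary distribution $\pi$.

1. There is a constant $c$, depending only on $\Pi$, such that for every $b$ some single strategy using $b$ bits is $1$-perfectly secret and has error probability at most $c\,2^{-b}$.
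2. An error-free, $1$-perfectly secret strategy using finitely many bits exists if and only if every $\pi_a$ is rational.

**Proof:** 1) Take $Q=P$ and $N=2^b$. We may assume $N>c$, where the integer $c$ is chosen below. Let $n=N-c$ keys carry definite streams, of which $n_a$ currently end in state $a$. Treat moment zero as an extra state $\circ$, with $n_\circ=n$, $\pi_\circ=1$ and $\Pi_{\circ a}=\pi_a$.

For each $a$, place its $n_a$ keys at equally spaced points on a circle of length one. Rotate them uniformly, and cut the circle into arcs of lengths $\Pi_{aa'}$. The arc containing a key determines its next state. Let $u_k$ be the resulting assignment and $\alpha$ its law. Each key satisfies (4), and the number $n_{aa'}$ moving from $a$ to $a'$ satisfies $|n_{aa'}-n_a\Pi_{aa'}|\le1$.

Thus the row vector $\delta_k=(n_a-n\pi_a)_a$ obeys $\delta_k=\delta_{k-1}\Pi+e_k$, where $\delta_0=0$, $e_k$ has zero sum, and $\|e_k\|_1\le q^2$. Powers of $\Pi$ contract zero-sum vectors geometrically. Hence $\|\delta_k\|_1\le c_1$ on every transcript, with $c_1$ depending only on $\Pi$.

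Choose $c$ so that $c\,\pi_a\Pi_{aa'}>c_1+1$ for every allowed transition. Then $n_{aa'}<N\pi_a\Pi_{aa'}$ on these transitions, and $n_{aa'}=0$ on the others. Give the remaining $c$ keys a common pmf $\mu_k$, extended at each moment by the transition probabilities

$$\tilde\Pi_{aa'}=\frac{N\pi_a\Pi_{aa'}-n_{aa'}}{N\pi_a-n_a}.$$

These are nonnegative, sum to one over $a'$, and have mean $\Pi_{aa'}$ under $\alpha$. Thus (4) holds.

By induction, $c\,\mu_k(z_k=a)=N\pi_a-n_a$ at each moment $k$. Later extensions leave this marginal unchanged. Lemma 1 therefore gives $\Pr(x_j=a|u^k)=\pi_a$ for all $j\le k$, which proves secrecy. The user decodes the whole trajectory unless $\kappa$ is one of the $c$ remaining keys.

2) Suppose $\pi$ is rational, and choose $N$ such that all $N\pi_a$ are integers. At moment one, assign $N\pi_a$ keys to each state $a$, uniformly at random.

The matrix $(N\pi_a\Pi_{aa'})$ has integer row and column sums. By integrality of transportation polytopes, it is the mean of a random nonnegative integer matrix with the same sums. At each later moment, draw such a matrix and allocate the keys to its transitions uniformly. Condition (4) holds, every key carries a definite stream, and the occupation counts remain $N\pi_a$. Lemma 1 gives the required strategy.

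Conversely, take an error-free, $1$-perfectly secret strategy using $b$ bits, and fix a state $a$. By martingale convergence, $\gamma_{s,k}=\Pr(s|u^k)$ tends to $\gamma_s=\Pr(s|u^\infty)$. Let $y_{s,k}$ indicate that the decoder outputs $a$ from $(s,u^k)$. Then, almost surely,

$$\sum_s\gamma_{s,k}\,y_{s,k}=\pi_a\quad\text{for all }k.\tag{16}$$

By the ergodic theorem, for almost every transcript, $y_{s,k}$ has time average $\pi_a$ for every $s$ in $I=\{s:\gamma_s>0\}$. Fix a transcript with all these properties.

Let $\mathcal Y\subset\{0,1\}^I$ consist of the vectors $(y_{s,k})_{s\in I}$ that occur infinitely often. The time averages show that $\pi_a\mathbf 1$ lies in the convex hull of $\mathcal Y$. Passing to the limit in (16) gives $\gamma^\top y=\pi_a$ on $\mathcal Y$.

Since $\gamma^\top\mathbf 1=1$, the affine hull of $\mathcal Y$ meets the line $\mathbb R\mathbf 1$ only at $\pi_a\mathbf 1$. Both are defined by rational linear equations, so their unique common point is rational. □

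Stability alone does not guarantee a result of this kind.

**Theorem 5:** Let $x_k=\rho x_{k-1}+\sqrt{1-\rho^2}\,\xi_{k-1}$, where $0<|\rho|<1$ and $x_0,\xi_0,\xi_1,\dots$ are independent standard Gaussian variables. Let $z_k=\mathbf 1\{x_k>c\}$, where $c$ is not a zero of any probabilists' Hermite polynomial.

Suppose a strategy makes $z_k$ independent of $u^k$ for every $k\ge1$. Then the whole record $z^k$ is independent of $u^k$. If its error probability is less than one and it encrypts at most $b_k$ bits up to moment $k$, then $\liminf_kb_k/k\ge H>0$, where $H$ is the entropy rate of $(z_k)$.

**Proof:** Fix $k$ and an event $E$ determined by $u^k$. Put $\beta(z^k)=\Pr(E|z^k)-\Pr(E)$ and $F(x)=\mathbb E[\beta(z^k)|x_k=x]$.

Let $F_j$ and $G_j$ be the coefficients of $F$ and $\mathbf 1\{x>c\}$ in the orthonormal Hermite basis. We have $G_0>0$, and for $j\ge1$, $G_j$ is a nonzero multiple of $\mathrm{He}_{j-1}(c)$. Thus no $G_j$ vanishes. Secrecy, causality and Mehler's formula give

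$$0=\mathbb E[\beta(z^k)z_{k+t}]=\sum_{j\ge0}F_jG_j(\rho^t)^j\qquad(t\ge1).$$

The coefficients are absolutely summable, and the zeros $\rho^t$ accumulate at the origin. Hence $F=0$ almost everywhere.

We show by induction on $k$ that $\mathbb E[\beta(z^k)|x_k]=0$ forces $\beta=0$, for any function $\beta$ on $\{0,1\}^k$. This is clear for $k=0$. For $a\in\{0,1\}$, put $F^{(a)}(x)=\mathbb E[\beta(z^{k-1}a)|x_{k-1}=x]$. By reversibility,

$$\mathbb E[\beta(z^{k-1}a)|x_k=x]=\mathbb E\,F^{(a)}\big(\rho x+\sqrt{1-\rho^2}\,\xi_0\big).$$

This function is real analytic and vanishes on the half-line where $z_k=a$. It therefore vanishes everywhere. Its Hermite coefficients are those of $F^{(a)}$ multiplied by $\rho^j$, so $F^{(a)}=0$. The induction hypothesis gives $\beta(\cdot\,a)=0$.

Thus $z^k$ is independent of $u^k$. Given $u^k$, the user can output at most $2^{b_k}$ words. By the Shannon–McMillan–Breiman theorem, its success probability is at most $2^{b_k-k(H-\delta)}+o(1)$ for every $\delta>0$. This proves the rate bound. Finally, $H$ is at least the conditional entropy of $z_1$ given $x_0$, which is positive. □

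## IV. Discussion on Practical Issues

### A. Computation and Bandwidth

The theorems count encrypted bits, not arithmetic operations. The encoders in Theorems 1 and 2 maintain $2^b$ candidates and use exact model probabilities. No claim is made that they are cheaper to run than a conventional cipher.

The plaintext messages can be kept short. At each moment, (4) imposes at most $N|\mathcal Z|$ nontrivial linear conditions on $\alpha$, while the other requirements hold for each outcome separately. By Carathéodory's theorem, $N|\mathcal Z|+1$ outcomes suffice. Sending an index then takes at most $b+\log|\mathcal Z|+1$ bits per moment.

### B. Additional Observations

The guarantee covers the prescribed statistics, or $w$ states at a time. An eavesdropper that learns many measurements may identify the key. Some restriction of this kind is unavoidable, because hiding the whole record costs its entropy [8].

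## V. Examples

First consider the four-dimensional mass-spring plant of [2], with any finite quantizer and $T=10^4$. Its first and second moments give $d=14T$ statistics. By Theorem 1, one 64-bit packet keeps the eavesdropper's conditional mean and covariance exactly at their open-loop values at every moment. The error probability is below $10^{-10}$, for either sign of the damping.

Next consider the chain with

$$\Pi=\begin{bmatrix}0.9&0.1\\0.2&0.8\end{bmatrix},\qquad\pi=(2/3,\,1/3).$$

Three keys suffice forever. The message $u_k\in\{1,2,3\}$ names the one stream in state 2, and the sensor chooses it as follows.

- If $x_k=2$, it sends $\kappa$.
- If $x_k=1$, and either $k=1$ or $x_{k-1}=2$, it sends one of the other two indices uniformly.
- If $x_{k-1}=x_k=1$, it repeats $u_{k-1}$ with probability $8/9$. Otherwise it sends the index different from both $u_{k-1}$ and $\kappa$.

For every key, the messages start uniformly and form the same symmetric Markov chain, with holding probability $0.8$. Hence $\kappa$ is independent of $u^\infty$, and $\Pr(x_k=2|u^\infty)=1/3$ for all $k$. The user decodes by testing whether $u_k=\kappa$.

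## VI. Conclusion

For every system with known law and finite-valued measurements, one encrypted packet of logarithmic length masks any prescribed finite family of statistics over a finite horizon, with no delay and no decoding error. With a fixed state alphabet and a fixed error probability in $(0,1)$, the worst-case cost of hiding every $w$ states is $(w+1)\log T+O(1)$ bits. At zero error the coefficient lies between $w+1$ and $w+3$, and its exact value is left open. Over an infinite horizon, the cost can be a finite number of bits or as large as the entropy rate, even among stable systems.

## Appendix

### A. Proof of Lemma 1

Given $\kappa=i$, the sensor draws $u_k$ with probability

$$\frac{\alpha(u_k|u^{k-1})\,\mu_{i,k}(z^k)}{\mu_{i,k-1}(z^{k-1})\,Q(z_k|z^{k-1})}.$$

By (4), this is a pmf whenever the denominator is positive. It selects only messages with $\mu_{i,k}(z^k)>0$, so the denominators stay positive. The product over time telescopes to (5). If some earlier $\mu_{i,j}(z^j)$ vanishes, both sides of (5) vanish by (4).

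Averaging (5) over $i$ and using (3) gives statement 1. Statement 2 follows from $\mu_{\kappa,k}(z^k)>0$. When $Q=P$, the joint probability of $(\kappa=i,z^k=v,u^k)$ is $\alpha(u^k)\mu_{i,k}(v)/N$, which gives statement 3. □

### B. Proof of Lemma 2

The tuples of pmfs with the first two properties form a bounded polytope containing $(p_i)_i$. On the allowed coordinates, it is defined by nonnegativity and $n+d$ linear equations. Each vertex thus has at most $n+d$ nonzero coordinates. Every pmf needs at least one, so at most $d$ of them have more than one. Express $(p_i)_i$ as a convex combination of vertices. □

### C. Proof of Lemma 3

Feige's inequality [15, Theorem 1] states that independent nonnegative variables $Y_i$ with means at most $\bar m>0$ satisfy

$$\Pr\Big(\sum_iY_i<\sum_i\mathbb EY_i+\bar m\Big)\ge\frac1{13}.$$

Let $\mathcal G^+$ be the set of points differing from a point of $\mathcal G$ in at most one coordinate. By the separating hyperplane theorem, it suffices to show that, for any real functions $\zeta_i$ on $\mathcal Z$, some $a\in\mathcal G^+$ satisfies

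$$\sum_i\zeta_i(a_i)\le\sum_ip_i[\zeta_i].$$

Subtract constants so that $\min\zeta_i=0$, and relabel so that $\bar m=p_1[\zeta_1]$ is the largest mean. If $\bar m=0$, any point of $\mathcal G$ with positive probability works.

Otherwise, Feige's inequality gives $\sum_{i\ge2}\zeta_i(a_i)<\sum_{i\ge1}p_i[\zeta_i]$ with probability at least $1/13$. This event meets $\mathcal G$. Take a point in the intersection and replace $a_1$ by a zero of $\zeta_1$. □

### D. Proof of Lemma 4

The case $V=\{0\}$ is trivial. Otherwise, put $d'=\dim V$. Lewis's theorem [16] gives a pmf $\lambda$ and an $\mathbb R^{d'}$-valued function $e$ such that

$$V=\{\lambda\,\vartheta^\top e:\vartheta\in\mathbb R^{d'}\},\qquad\|e\|_2^2\le d',\qquad\lambda[ee^\top]=I.$$

The unit ball of $V$ corresponds to $\Theta=\{\vartheta:\lambda[|\vartheta^\top e|]\le1\}$. Since $\vartheta=\lambda[(\vartheta^\top e)e]$, we have $\|\vartheta\|_2\le\sqrt d$ on $\Theta$.

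Draw $M=256d^2$ independent copies $e_j$ of $e$ under $\lambda$, and let $\Gamma=M^{-1}\sum_je_je_j^\top$. A second-moment calculation gives $\mathbb E\|\Gamma-I\|_F\le d/\sqrt M=1/16$. Symmetrization and contraction give

$$\mathbb E\sup_{\vartheta\in\Theta}\Big|\frac1M\sum_j|\vartheta^\top e_j|-\lambda[|\vartheta^\top e|]\Big|\le4\sqrt d\sqrt{d/M}=\frac14.$$

By Markov's inequality, some sample satisfies $\Gamma\succeq I/2$ and $M^{-1}\sum_j|\vartheta^\top e_j|\le2$ on $\Theta$. Put $\vartheta_j=2\Gamma^{-1}e_j$, so that $\|\vartheta_j\|_2\le4\sqrt d$. Every $\vartheta\in\Theta$ satisfies

$$\vartheta=\sum_j\frac{\vartheta^\top e_j}{2M}\,\vartheta_j,$$

and the absolute values of these coefficients sum to at most one.

Take $\Psi=\{\lambda\,\vartheta_j^\top e:j\le M\}$. The bound $|\psi|\le4d\lambda$ follows from the Cauchy–Schwarz inequality, and $\sum_v\psi(v)^2/\lambda(v)=\|\vartheta_j\|_2^2\le16d$. □

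## References

[1] J. Shang and T. Chen, "Linear encryption against eavesdropping on remote state estimation," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[2] Z. Hu, B. Chen, P. Weng, J. Wang, and L. Yu, "Intermittent encryption strategies for anti-eavesdropping estimation," arXiv:2406.10677, 2024.

[3] Z. Hu, J. J. R. Liu, J. Shang, and Z. Shu, "Privacy-aware state estimation: From coarse to precise privacy protection," arXiv:2606.29412, 2026.

[4] A. Tsiamis, K. Gatsis, and G. J. Pappas, "An information matrix approach for state secrecy," arXiv:1809.07312, 2018.

[5] G. K. Agarwal, M. Karmoose, S. Diggavi, C. Fragouli, and P. Tabuada, "Distortion based light-weight security for cyber-physical systems," arXiv:2006.15998, 2020.

[6] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] Y. Dodis and A. Smith, "Entropic security and the encryption of high entropy messages," in *Proc. TCC*, 2005.

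[8] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

[9] Y. Kaspi and N. Merhav, "Zero-delay and causal secure source coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[10] F. P. Calmon *et al.*, "Hiding symbols and functions: New metrics and constructions for information-theoretic security," arXiv preprint, 2015.

[11] B. Rassouli, F. E. Rosas, and D. Gündüz, "Data disclosure under perfect sample privacy," arXiv:1904.01711, 2019.

[12] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[13] J.-C. Deville and Y. Tillé, "Efficient balanced sampling: The cube method," *Biometrika*, vol. 91, 2004.

[14] C. Litterer and T. Lyons, "High order recombination and an application to cubature on Wiener space," *Ann. Appl. Probab.*, vol. 22, 2012.

[15] U. Feige, "On sums of independent random variables with unbounded variance and estimating the average degree in a graph," *SIAM J. Comput.*, vol. 35, 2006.

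[16] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, 1978.

[17] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, vol. 108, 1990.

[18] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. STOC*, 2015.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[21] S.-W. Ho, T. H. Chan, A. Grant, and C. Uduwerelle, "Error free perfect secrecy systems," arXiv:1207.1860, 2012. (A rationality condition analogous to that of Theorem 4 arises there for minimal key consumption with a single message.)
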